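# Decentralized Learning on Unknown Graphs and the Cost of Certified Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a model trained by a random walk over $n$ clients can be declared finished. Known rates depend on the relaxation time $\tau$ of the walk, which no client knows. We call a protocol *certified* if, on every connected graph, it halts and returns an $\epsilon$-stationary point with probability $1-\beta$. We assume one initiating client, smooth non-convex losses with gradient variance at most $\sigma^2$ across clients, and knowledge of the total number of data points. For balanced data, we give a certified single-token protocol whose expected number of messages is, up to a constant, the cost of training plus

$$\min\Big\{n,\ \frac{\sigma^2}{\epsilon^2}\sqrt{n\tau\log\frac{\log n}{\beta}}\Big\}.$$

Up to the iterated logarithm, this extra term is necessary in the worst case for every protocol, even with unlimited messages sizes and local computation. For arbitrary dataset sizes, we obtain the same bound on the number of contacted clients, up to logarithms. At fixed accuracy on a bounded-degree small-world graph, learning thus takes $O(\log n)$ hops, while knowing that it succeeded takes $\tilde\Theta(\sqrt n)$.

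## 1 Introduction

In random-walk learning, a token carries the model from client to client, and each client updates it on private data. Triastcyn, Reisser and Louizos [1] showed that this can compete with server-based federated learning on networks of several hundred thousand clients. Their method uses only local information, and at that scale most clients never see the token.

These two features make it hard to know when to stop. The bounds in [1] contain the spectral gap of the walk, which is a global quantity. The authors suggest stopping on aggregated validation metrics or on a vote. However, both are collected from the clients that the token has reached. A community behind a bottleneck is missing from training and validation alike. One could visit everybody, or estimate the spectral gap [2], but both take at least a linear number of messages.

We determine what a reliable stopping rule costs. The only global information about the network that we use is the total number of data points, which already appears in the objective. Our contributions are as follows:

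- we give a stopping certificate that is valid on every connected graph and for every training method, including random-walk Adam. For balanced data it costs $\tilde O(\sigma^2\epsilon^{-2}\sqrt{n\tau})$ messages (Theorem 4.1);
- for arbitrary dataset sizes, we obtain this bound for the number of contacted clients (Theorem 4.2);
- we prove a worst-case lower bound for all protocols with one initiator. For balanced data and $\beta\le1/\ln n$, it matches the cost of the certificate up to a constant, jointly in $n$, $\tau$, $\sigma/\epsilon$ and $\beta$ (Theorem 5.1);
- we show that the data count must be known to relative accuracy of order $\epsilon^2/\sigma^2$. Otherwise $\Omega(n)$ clients must be contacted on every bounded-degree graph (Proposition 5.2).

## 2 Related Work

Analyses of token methods express their rates through spectral, mixing or hitting parameters [1, 3, 4]. Recent work modifies the walk [5] or uses several tokens [6]. Dorfman and Levy [7] adapt to an unknown mixing time, but the horizon at which their guarantee reaches $\epsilon$ still depends on it. Hsu et al. [2] construct empirical confidence intervals for the spectral gap from a trajectory whose length is at least linear in $n$. Without prior information about the graph, termination detection can be impossible [8].

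The closest results concern graph parameters. Ben-Hamou, Oliveira and Peres [9] estimate the size of a regular graph within a constant factor in $O(\tau^{3/4}\sqrt n)$ steps, which is optimal for algorithms that only observe walks. Given the number of edges, they also estimate the mixing time by a self-stopping rule. Gilbert, Robinson and Sourav [10] elect a leader with $\tilde O(t_{\rm mix}\sqrt n)$ messages without knowing $t_{\rm mix}$. Kowalski and Mosteiro [11] combine growing a region with walks that search for it. We certify a weighted population average to any accuracy, and find the optimal dependence on all parameters when the token may be steered and neighbors know each other.

Our proofs use several known ideas. Excursions from a set of vertices give network estimators through Kac's formula [12, 13], and truncated return times appear in [14]. Our test is a betting test [15], and we aggregate by a median of means [16]. We combine these into a certificate that needs no mixing assumption. The lower bound refines the birthday argument of Goldreich and Ron [17], and hides exits inside clusters as in [10].

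## 3 Certified Decentralized Learning

A connected undirected graph has $n\ge2$ clients. Client $s$ has degree $d_s$, holds $N_s\ge1$ data points, and can evaluate the gradient of its local loss $f_s$. The objective is

$$f(\mathbf w)=\sum_s\pi(s)f_s(\mathbf w),\qquad \pi(s)=N_s/N,\qquad N=\sum_sN_s .$$

We write $\pi_{\min}=\min_s\pi(s)$ and call the data *balanced* if $\pi_{\min}=\Omega(1/n)$.

**Assumption 1** (Smoothness and initial gap). *Each $\nabla f_s$ is $L$-Lipschitz, and the initial model satisfies $f(\mathbf w_0)-\inf f\le\Delta$.*

**Assumption 2** (Bounded variance across clients). *For all $\mathbf w$, $\sum_s\pi(s)\|\nabla f_s(\mathbf w)-\nabla f(\mathbf w)\|^2\le\sigma^2$.*

Throughout, $0<\epsilon\le\sigma$ and $0<\beta\le1/2$.

### 3.1 Protocols

Clients have distinct identifiers. Each knows the identifiers, degrees and dataset sizes of its neighbors. All know $L,\Delta,\sigma,\epsilon,\beta$ and an integer $\bar N\ge N$. One client initiates the protocol. The others remain idle until they receive a message along an edge. A client is *contacted* if it is the initiator or has received a message. Randomization, message size, memory and local computation are unrestricted.

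**Definition 1.** *A protocol is certified if, on every connected instance satisfying Assumptions 1–2 and $N\le\bar N$, it halts almost surely and outputs one model $\mathbf w$, with $\Pr(\|\nabla f(\mathbf w)\|>\epsilon)\le\beta$.*

A certified protocol may be slow on a badly connected graph, but it must still be correct there.

### 3.2 Training by a random walk

We use the lazy version of the Metropolis–Hastings walk of [1]. It moves from $s$ to a neighbor $s'$ with probability

$$P(s,s')=\frac12\min\Big\{\frac1{d_s},\frac{N_{s'}}{N_sd_{s'}}\Big\}.$$

The chain is reversible with stationary law $\pi$ and has nonnegative eigenvalues. Its relaxation time is $\tau=1/(1-\lambda_2)\ge1$. The spectral decomposition gives

$$|P^t(s,s')/\pi(s')-1|\le e^{-t/\tau}/\pi_{\min}.\tag{1}$$

A *trainer* takes a budget $V$, moves the token for $V$ steps of $P$, and returns a model. Its *training cost* $T_{\rm tr}\ge1$ is a number such that, for every $V\ge T_{\rm tr}$ and every starting client, the result satisfies $\|\nabla f(\mathbf w)\|\le\epsilon/2$ with probability at least $15/16$. The protocol does not know $T_{\rm tr}$.

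**Lemma 3.1.** *Under Assumptions 1–2, there is a trainer that does not know $\tau$ and has*

$$T_{\rm tr}=O\Big(J\tau\log\frac{J}{\pi_{\min}}\Big),\qquad J=O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma L\Delta}{\epsilon^3}\Big).$$

This is a standard consequence of variance reduction. All proofs are in Appendix A.

## 4 Random Walk with a Stopping Certificate

### 4.1 Validation from a base

A *base* is a connected set $W$ of clients that the token has visited. An *excursion* starts at $X_0\sim\pi(\cdot\mid W)$ and follows $P$ until $R=\min\{t\ge1:X_t\in W\}$. Define

$$\rho=\pi(W),\qquad T_W=\min\{t\ge0:X_t\in W\},\qquad H=1+\mathbb E_\pi T_W .$$

**Lemma 4.1.** *An excursion satisfies, for every client $s$ and every $t\ge0$,*

$$\rho\Pr(X_t=s,\ R>t)=\pi(s)\Pr\nolimits_s(T_W=t).\tag{2}$$

*Moreover, $\rho\,\mathbb ER=1$, $\ 1\le\rho^2\,\mathbb ER^2\le2\rho H$, and $H\le\tau/\rho$.*

Suppose that excursions are cut off after $M$ steps. By (2), their expected visit counts, multiplied by $\rho$, never give a client more than its true weight. The total of these weights is $\rho\,\mathbb E\min(R,M)$, which the token can measure. If this total is close to one, then little data has been missed, whatever the graph.

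Algorithm 1 tests this condition with tolerance

$$\theta=\big(\epsilon/(48\sigma)\big)^2 .$$

---

**Algorithm 1** Validate$(W,\mathbf w,u,\Lambda)$, for a budget $u>0$ and an integer $\Lambda\ge4$

1. Set $\bar\rho=\sum_{s\in W}N_s/\bar N$, $\ k=8\Lambda$, $\ b=\lceil\bar\rho u\rceil$, $\ M=\lfloor\theta u/16\rfloor$ and $\gamma=\min\{1/2,\,2/(b\theta)\}$. If $\bar\rho u<1$ or $M=0$, **fail**.
2. Draw $kb$ independent starting clients from $\pi(\cdot\mid W)$. Traverse a spanning tree of $W$. From each starting client, run an independent excursion for at most $M$ steps, then retrace it.
3. For excursion $i$, compute
$$Y_i=\bar\rho\min(R,M),\qquad \mathbf G_i=\bar\rho\sum_{t<\min(R,M)}\nabla f_{X_t}(\mathbf w).$$
4. If $\prod_i\big(1+\gamma(Y_i-1+\theta)\big)<e^\Lambda$, **fail**.
5. Split the indices into $k$ fixed groups of size $b$. In each group, form $\sum\mathbf G_i/\sum Y_i$.
6. **Return** one of these $k$ vectors that is within $\epsilon/6$ of more than half of them. If there is none, **fail**.

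---

**Lemma 4.2.** *Under Assumption 2, for every fixed $W$ and $\mathbf w$:*

1. *The probability that Algorithm 1 returns a vector farther than $\epsilon/4$ from $\nabla f(\mathbf w)$ is at most $e^{-\Lambda}$.*
2. *If $\bar N\le(1+\theta/4)N$ and $u\ge4000H/\theta^2$, it returns a vector within $\epsilon/4$ of $\nabla f(\mathbf w)$ with probability at least $15/16$.*
3. *It sends at most $2|W|+4ku$ messages in expectation.*

The lemma uses only the variance bound. It therefore applies equally to validation scores or votes.

### 4.2 Communication analysis

A larger base costs more to explore, but it shortens the excursions. Algorithm 2 balances the two costs by doubling.

---

**Algorithm 2** Certified random-walk learning

For stages $j=1,2,\dots$, with $V=2^j$ and $\Lambda_j=\lceil\ln(64j^3/\beta)\rceil$:

1. Run the trainer from $\mathbf w_0$ with budget $V$, obtaining $\mathbf w$.
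2. Choose a base and a set of budgets.
   - *Option I:* $W$ consists of the first $\min(V,n)$ clients of a depth-first search from the current client, and $\mathcal U=\{V/(8\Lambda_j)\}$.
   - *Option II:* $W$ consists of the clients visited in step 1, and $\mathcal U=\{2^i/(8\Lambda_j):1\le i\le j\}$.
3. If no edge leaves $W$, compute $\mathbf g=\nabla f(\mathbf w)$ by traversing $W$. Otherwise call Validate$(W,\mathbf w,u,\Lambda_j)$ for $u\in\mathcal U$ in increasing order, until a call returns some $\mathbf g$.
4. If $\mathbf g$ was obtained and $\|\mathbf g\|\le3\epsilon/4$, **output** $\mathbf w$.

---

Clients keep no state. In stage $j$, the token carries the trainer's state, $O(\Lambda_j)$ model-sized vectors, and $O(V)$ identifiers and scalars.

**Theorem 4.1.** *Let Assumptions 1–2 hold. With either option and any trainer, Algorithm 2 outputs a point that is not $\epsilon$-stationary with probability at most $\beta$. It is certified whenever $T_{\rm tr}$ is finite on every instance. If $\bar N\le(1+\theta/4)N$, the expected number of messages with Option I is*

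$$O\left(T_{\rm tr}+\min\left\{n,\ \frac{\sigma^2}{\epsilon^2}\sqrt{\frac{\tau}{\pi_{\min}}\ln\frac{\ln(3n)}{\beta}}\right\}\right).\tag{3}$$

Federated datasets are often very uneven, so $1/\pi_{\min}$ can be much larger than $n$. A depth-first search may then collect only small clients. Option II lets the walk choose the base. If the walk discovers clients quickly, its range is easy to hit again. If it discovers them slowly, even long excursions contact few new clients. The two effects cancel.

**Theorem 4.2.** *Let Assumptions 1–2 hold and let $\bar N\le(1+\theta/4)N$. For arbitrary dataset sizes and degrees, the expected number of clients contacted with Option II is*

$$O(T_{\rm tr})+\tilde O\Big(\frac{\sigma^2}{\epsilon^2}\sqrt{n\tau}\Big),$$

*where $\tilde O$ hides powers of $\log\big(N\tau\sigma/(\epsilon\beta)\big)$.*

Theorem 4.2 counts distinct clients. It does not bound repeated messages between them.

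## 5 Lower Bounds

### 5.1 Comparison with all protocols

The next result covers multiple tokens, graph search, stateful clients and gossip spreading from the initiator. It counts contacted clients, and hence also bounds messages.

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $\epsilon\le\sigma/4$, $2\epsilon^2\le L\Delta$, $\beta\le1/100$, $\bar\tau\ge C$ and $\bar n\ge C\bar\tau$. For every certified protocol, there is an instance with $n\in[\bar n/2,\bar n]$ clients, maximum degree at most $6$, $N_s=1$, $\bar N=N$ and $\tau\le\bar\tau$, on which the expected number of contacted clients is at least*

$$c\min\Big\{n,\ \frac{\sigma^2}{\epsilon^2}\sqrt{n\bar\tau\ln(1/\beta)}\Big\}.\tag{4}$$

*In this instance all losses are identical and $\mathbf w_0$ is already optimal.*

For balanced data and $\beta\le1/\ln n$, the second term of (3) matches (4). Whenever this term dominates $T_{\rm tr}$, Algorithm 2 therefore has optimal worst-case total communication up to a constant. By Lemma 3.1, this is the case for all large $n$ when $L,\Delta,\sigma,\epsilon$ and $\tau$ are fixed.

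The construction with blocks of size one is a ring with a random matching of shortcuts, a basic small-world graph. There, at fixed accuracy and confidence, a trusted bound on $\tau$ permits stopping after $O(\log n)$ hops. A certified protocol needs $\tilde\Theta(\sqrt n)$.

### 5.2 Knowledge of the data count

**Proposition 5.2.** *Let $\epsilon\le\sigma/4$ and $2\epsilon^2\le L\Delta$. Take any connected graph with maximum degree $d_{\max}$ and any dataset sizes. If $\bar N\ge(1+8\epsilon^2/\sigma^2)N$, there are identical losses on which every certified protocol contacts at least $(1-2\beta)n/(d_{\max}+1)$ clients in expectation.*

The accuracy of $\bar N$ required in Theorems 4.1 and 4.2 is thus necessary up to a constant.

## 6 Conclusion

A token can certify its model while contacting a vanishing fraction of a well-connected federation, provided that it knows the total amount of data. The worst-case price is of order $\sigma^2\epsilon^{-2}\sqrt{n\tau}$ clients, up to logarithms and capped at $n$. No validation or voting scheme with one initiator avoids it.

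We have not shown that the training term is optimal, and our constants are not tuned for practice. We also leave open whether Theorem 4.2 holds for messages as well as for contacted clients.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

We use the following guarantee for SPIDER [18, Theorem 1]. Under Assumptions 1–2 and $\epsilon\le\sigma$, it draws $J=O(\sigma^2\epsilon^{-2}+\sigma L\Delta\epsilon^{-3})$ independent clients from $\pi$, evaluates at most two gradients at each, and returns $\mathbf w$ with $\mathbb E\|\nabla f(\mathbf w)\|\le\epsilon/64$. By Markov's inequality, $\|\nabla f(\mathbf w)\|>\epsilon/2$ has probability at most $1/32$.

The trainer carries the state of SPIDER and gives it every $\lfloor V/J\rfloor$-th client of the walk. If $V<J$, it returns $\mathbf w_0$. For $V\ge J\lceil\tau\ln(32J/\pi_{\min})\rceil$, inequality (1) lets us couple these clients to independent samples, with total failure probability at most $1/32$. ∎

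### A.2 Proof of Lemma 4.1

The left side of (2) equals

$$\Pr\nolimits_\pi(X_0\in W;\ X_1,\dots,X_t\notin W;\ X_t=s).$$

Reversing the stationary path gives the right side. Summing over $s$ gives $\rho\Pr(R>t)=\Pr_\pi(T_W=t)$. Hence $\rho\,\mathbb ER=1$ and

$$\rho\,\mathbb ER^2=\sum_{t\ge0}(2t+1)\Pr\nolimits_\pi(T_W=t)\le2H .$$

Jensen's inequality gives $\rho^2\mathbb ER^2\ge1$.

If $\varphi$ vanishes on $W$, Cauchy–Schwarz gives $\mathrm{Var}_\pi\varphi\ge\rho\|\varphi\|_\pi^2$. Therefore $\langle\varphi,(I-P)\varphi\rangle_\pi\ge(\rho/\tau)\|\varphi\|^2_\pi$. The restriction of $P$ to the complement of $W$ thus has eigenvalues in $[0,1-\rho/\tau]$, and

$$\Pr\nolimits_\pi(T_W>t)\le(1-\rho)(1-\rho/\tau)^t .$$

Summing over $t$ yields $H\le1+(1-\rho)\tau/\rho\le\tau/\rho$. ∎

### A.3 Proof of Lemma 4.2

If step 1 fails, nothing is sent or returned, so parts 1 and 3 hold. Otherwise define

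$$\nu(s)=\bar\rho\,\mathbb E\sum_{t<\min(R,M)}\mathbf 1\{X_t=s\}=\frac{\bar\rho}{\rho}\,\pi(s)\Pr\nolimits_s(T_W<M),\tag{5}$$

where the equality follows from (2). Since $\bar\rho\le\rho$, we have $0\le\nu\le\pi$. The total mass of $\nu$ is $|\nu|=\mathbb EY_i$.

**Part 1.** Suppose first that $|\nu|<1-\theta$. The factors in step 4 are independent and positive, with mean at most one. By Markov's inequality, the test passes with probability at most $e^{-\Lambda}$.

Suppose now that $|\nu|\ge1-\theta$. Let $\mathbf h_s=\nabla f_s(\mathbf w)-\nabla f(\mathbf w)$ and $\mathbf Z_i=\mathbf G_i-Y_i\nabla f(\mathbf w)$. Since $\sum_s\pi(s)\mathbf h_s=0$ and $0\le\pi-\nu\le\pi$, Cauchy–Schwarz gives

$$\|\mathbb E\mathbf Z_i\|=\Big\|\sum_s(\pi(s)-\nu(s))\mathbf h_s\Big\|\le\sigma\sqrt\theta .$$

A truncated excursion has at most $M$ terms, so

$$\mathbb E\|\mathbf Z_i\|^2\le\bar\rho M\sum_s\nu(s)\|\mathbf h_s\|^2\le\bar\rho M\sigma^2,\qquad \mathbb EY_i^2\le\bar\rho M .$$

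Also $\bar\rho M/b\le\theta/16$. By Chebyshev's inequality, a group has both of the following properties with probability at least $7/8$:

- its average of $\mathbf Z_i$ has norm at most $2\sigma\sqrt\theta$;
- its average of $Y_i$ is at least $1-\theta-\sqrt\theta\ge1/2$.

The vector of such a group is within $4\sigma\sqrt\theta=\epsilon/12$ of $\nabla f(\mathbf w)$. Call these groups good.

By Hoeffding's inequality, more than half of the groups are good, except with probability $e^{-9k/32}\le e^{-\Lambda}$. In that event, every good vector qualifies in step 6. Every qualifying vector is within $\epsilon/6$ of a good one, and so within $\epsilon/4$ of $\nabla f(\mathbf w)$.

**Part 2.** We have $\bar\rho\ge(1-\theta/4)\rho$, and $\rho H\ge1/2$ by Lemma 4.1. Thus

$$M\ge4H/\theta,\qquad b\ge\bar\rho u\ge2000\rho H/\theta^2\ge1000/\theta^2 .$$

So step 1 does not fail, and $\gamma=2/(b\theta)$. By (5) and Markov's inequality,

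$$|\nu|\ge(1-\theta/4)(1-H/M)\ge1-\theta/2 .$$

Put $\xi_i=Y_i-1+\theta$. Then $\mathbb E\xi_i\ge\theta/2$, and Lemma 4.1 gives $\mathbb E\xi_i^2\le\mathbb EY_i^2+1\le4\rho H$. The inequalities of Chebyshev and Markov give, respectively,

$$\Pr\Big(\gamma\sum_i\xi_i<4\Lambda\Big)\le\frac{64\rho H}{kb\theta^2},\qquad \Pr\Big(\gamma^2\sum_i\xi_i^2>3\Lambda\Big)\le\frac{43\rho H}{b\theta^2}.$$

Their sum is at most $51/2000<1/32$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the test passes outside these two events. By the second case of part 1, the total failure probability is at most $1/32+e^{-4}\le1/16$.

**Part 3.** The traversal uses at most $2|W|$ messages. Since $b\le2\bar\rho u$ and $\mathbb ER=1/\rho$, the excursions have expected total length at most $2ku$. Retracing them doubles this. ∎

### A.4 Proof of Theorem 4.1

Every call to Algorithm 1 uses fresh randomness, so Lemma 4.2 applies conditionally on the past. A wrong output requires some call to return an error larger than $\epsilon/4$. Stage $j$ makes at most $j$ calls, so this has probability at most $\sum_jje^{-\Lambda_j}\le\beta$.

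With either option, the probability that $W$ is the whole graph tends to one as $j\to\infty$, uniformly in the starting client. If $T_{\rm tr}<\infty$, each sufficiently late stage therefore stops with probability at least $1/2$. The algorithm halts almost surely.

Consider Option I. The token carries the visited set, so the depth-first search crosses only tree edges, each at most twice. With part 3 of Lemma 4.2, a stage costs $O(V)$ messages in conditional expectation.

If $V\ge n$, validation is exact. If $V<n$, then

$$\Lambda_j=O\big(\ln(\ln(3n)/\beta)\big),\qquad H\le\tau/\rho\le\tau/(V\pi_{\min}).$$

The condition $u\ge4000H/\theta^2$ then holds as soon as $V^2\ge32000\,\Lambda_j\tau/(\pi_{\min}\theta^2)$.

Thus every stage in which $V$ exceeds a constant multiple of the expression in (3) stops with conditional probability at least $7/8$. The cost bounds double from stage to stage, so their expected sum is a convergent geometric series of the stated order. ∎

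### A.5 Proof of Theorem 4.2

Let $\ell=\lceil\tau\ln(2/\pi_{\min})\rceil$. By (1), the law of the walk after at least $\ell$ steps lies between $\pi/2$ and $3\pi/2$, from any start. Define

$$q_s=\Pr\nolimits_\pi(T_{\{s\}}<\ell),\qquad D=\sum_sq_s\in[1,\ell],\qquad \kappa=\Pr\nolimits_\pi(T_W<\ell),$$

and write $q(W)=\sum_{s\in W}q_s$.

A window of $\ell$ positions contains at most $\ell$ clients of $W$, so $q(W)\le\ell\kappa$. Each period of $2\ell$ steps hits $W$ with conditional probability at least $\kappa/2$. Hence

$$H\le4\ell/\kappa\le4\ell^2/q(W).\tag{6}$$

For stage $j$, put $U=VD/\ell$ and $A=\Lambda_j\ell/\theta^2$.

**Clients contacted in one stage.** After its first $\ell$ positions, the training walk visits at most $3D/2$ distinct clients per window in expectation. It therefore contacts at most $\ell+2U$ clients in expectation.

Next, condition on $W$ and count the distinct clients of an excursion by their first visits. Reversing paths as in A.2, their expected number is

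$$\frac1\rho\sum_{t\ge0}\Pr\nolimits_\pi\big(T_W=t,\ X_0\notin\{X_1,\dots,X_t\}\big).$$

The terms of the sum with $t<\ell$ contribute at most $\kappa$. The others contribute at most $\Pr_\pi(X_0\notin\{X_1,\dots,X_\ell\})$. Counting the clients of a window by their last visits gives

$$D=\sum_{t<\ell}\Pr\nolimits_\pi(X_0\notin\{X_1,\dots,X_t\}).$$

These terms are nonincreasing, so the second contribution is at most $D/\ell$. A call with budget $u$ thus contacts at most $2ku(\kappa+D/\ell)$ new clients in expectation.

The sum of $ku$ over the calls of the stage is always at most $2V$. Its expectation is also $O(kH/\theta^2)$, because every call with $u\ge4000H/\theta^2$ fails with probability at most $1/16$. Apply the first bound to the term $D/\ell$ and the second to the term $\kappa$. Since $\kappa H\le4\ell$ by (6), the whole stage contacts

$$O(U+A)\tag{7}$$

clients in conditional expectation. Counting steps shows that this number is also $O(V)$.

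**Quality of the base.** Call $s$ *frequent* if $q_s\ge D/(2n)$. The frequent clients have total $q$-weight at least $D/2$. Suppose $V\ge2\ell$, and split the training walk into $r=\lfloor V/(2\ell)\rfloor$ periods of length $2\ell$. Then $rD\ge U/4$.

Suppose that the clients visited before period $i$ have $q$-weight below $D/4$. Let $\chi_i$ count the frequent clients in the second half of the period that were not visited before the period. If that weight is already at least $D/4$, set $\chi_i=\ell$. In both cases $0\le\chi_i\le\ell$, and the conditional mean of $\chi_i$ is at least $D/8$.

Using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain $\mathbb E\exp(-\sum_i\chi_i/\ell)\le e^{-rD/(16\ell)}$. So $\sum_i\chi_i\ge rD/32$, except with probability $e^{-U/(128\ell)}$. In that event,

$$q(W)\ge\min\Big\{\frac D4,\frac{UD}{256n}\Big\},\qquad\text{and by (6)}\qquad H\le\frac\ell D\max\Big\{16\ell,\frac{1024n\ell}{U}\Big\}.$$

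Recall that $V=U\ell/D$. For a sufficiently large constant $C_1$, the condition

$$U\ge C_1\max\{A,\sqrt{nA}\}\tag{8}$$

therefore implies $V/k\ge4000H/\theta^2$ with probability at least $31/32$. If also $V\ge T_{\rm tr}$, the stage stops with conditional probability at least

$$1-\tfrac1{16}-\tfrac1{32}-\tfrac1{16}-je^{-\Lambda_j}>\tfrac34 .$$

**Summing over stages.** Since $U\ge2^j/\ell$, condition (8) holds from some first stage $j_*=O(\log(n\ell/(\theta\beta)))$ onward.

If $2^{j_*}<T_{\rm tr}$, the bound $O(V)$ per stage gives a total of $O(T_{\rm tr})$.

Otherwise, summing (7) up to $j_*$ and adding the geometric tail gives $\tilde O(A_*+\sqrt{nA_*})$, where $A_*$ is the value of $A$ at stage $j_*$. If $A_*\le n$, this is $\tilde O(\sqrt{nA_*})$. If $A_*>n$, the trivial bound $n$ is already at most $\sqrt{nA_*}$. Finally, $\sqrt{nA_*}=\tilde O(\sqrt{n\tau}/\theta)$. ∎

### A.6 Proof of Theorem 5.1

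**Losses.** Put $\eta=4\epsilon^2/\sigma^2\le1/4$ and $\mathbf w_0=0$. Ordinary clients have loss $L\|\mathbf w\|^2/2$. An instance may also contain hidden clients of total weight $\alpha\ge\eta$. They all have loss

$$\tfrac L2\|\mathbf w\|^2\pm\tfrac{2\epsilon}{\alpha}w_1,\tag{9}$$

with a common sign. The variance is then at most $4\epsilon^2/\alpha\le\sigma^2$, and the initial gap is $2\epsilon^2/L\le\Delta$. Since $\nabla f(\mathbf w)=L\mathbf w\pm2\epsilon\mathbf e_1$, no point is $\epsilon$-stationary for both signs.

**Graphs.** A *block* is a single vertex if $B=1$, and a fixed cubic expander on $B$ vertices if $B\ge4$ is even. For even $m$, construct $\mathcal G_m$ from $m$ blocks as follows.

The *skeleton* on the blocks is the union of a uniformly random directed Hamiltonian cycle and an independent uniformly random perfect matching. Each block has three *ports*, for its incoming, outgoing and matching edges. They are placed at independent uniform vertices of the block. Join the corresponding ports by undirected edges, and merge parallel edges. All degrees are at most $6$. The initiator is the first vertex of the first block.

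**Relaxation time.** Fix a small constant $\delta>0$. Suppose that a set of $z\le m/2$ blocks has fewer than $\delta z$ skeleton edges leaving it. The cycle contributes at least two, so $z>2/\delta$.

The set is determined up to complement by its cut cycle edges, which leaves at most $2(em/(\delta z))^{\delta z}$ choices. There are at most $(e/\delta)^{\delta z}$ choices for the members matched outside the set. The remaining members are matched among themselves with probability at most $(z/m)^{(1-\delta)z/2}$. For small $\delta$, the product of these three bounds is at most $2(0.8)^z$, and its sum over $z>2/\delta$ is at most $1/4$.

With probability at least $3/4$, the skeleton therefore has edge expansion at least $\delta$, and by Cheeger's inequality a constant spectral gap. Assume this event.

For a function $\varphi$ on the vertices, let $\varphi_a$ be its mean on block $a$, and let $v_a$ be its sum of squared deviations within that block. Let $\mathcal E$ be its sum of squared differences over all edges. Expansion of the blocks gives $\sum_av_a=O(\mathcal E)$. If ports $x,y$ join blocks $a,a'$, then

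$$(\varphi_a-\varphi_{a'})^2\le3\big(v_a+v_{a'}+(\varphi(x)-\varphi(y))^2\big).$$

Expansion of the skeleton now gives

$$\sum_x(\varphi(x)-\bar\varphi)^2=\sum_av_a+B\sum_a(\varphi_a-\bar\varphi)^2=O(B\mathcal E).$$

With $N_s=1$, every edge has transition probability at least $1/12$. Hence $\tau\le C_0B$ for a universal constant $C_0\ge1$.

**Two networks.** Let $B$ be the largest allowed block size not exceeding $\bar\tau/C_0$, so that $B=\Theta(\bar\tau)$. Let $m$ be the largest even integer not exceeding $\bar n/B$, and put $n=mB$. For large $C$, we have $m\ge16$ and $n\ge\bar n/2$. Let $h$ be the smallest even integer with $h\ge\eta m$. Then $h\le\eta m+2\le m/2$.

The *true network* is $\mathcal G_m$, with ordinary clients only. The *decoy* is $\mathcal G_{m-h}$, with a path of $hB$ hidden clients attached at a uniformly random vertex. Both have $N_s=1$, $\bar N=N=n$, and identifiers given by a uniformly random bijection with $\{1,\dots,n\}$.

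For a small constant $c_1$, put

$$K=c_1\min\big\{n,\ \sqrt{nB\ln(1/\beta)}/\eta\big\},\qquad\mu=42K/B .$$

Suppose, for a contradiction, that on the random true network the protocol halts after contacting at most $K$ clients with probability at least $1/2$.

**Simulation by probes.** Name blocks in order of discovery, and reveal all identifiers in a block when it is discovered. A *probe* of a vertex reveals the ports located there. For each such port, it also reveals the block and vertex at the other end.

Probing a client and its neighbors determines everything that this client knows. We can thus simulate the protocol, under a fixed message schedule, with at most $7$ probes per contacted client. We never repeat a probe, and we reveal skeleton edges one at a time. We abort before contacting more than $K$ clients, or when the number $Q$ of revealed skeleton edges reaches $\lfloor m/8\rfloor$.

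Given the transcript, the unrevealed ports are independent and uniform on the unprobed vertices of their blocks. A probe in a block with fewer than $B/2$ earlier probes thus reveals a new edge with probability at most $6/B$, and reveals at most three. All other probes lie in at most $14K/B$ blocks, and together reveal at most $\mu$ edges.

So $Q$ is stochastically dominated by $\mu+3X$, where $X$ is binomial with mean at most $\mu$. In particular,

$$\mathbb EQ\le4\mu,\qquad\mathbb EQ^2\le16\mu^2+9\mu .$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of the simulation on $\mathcal G_m$ and $\mathcal G_{m-h}$. In both, the protocol receives $\bar N=n$ and random distinct identifiers from $\{1,\dots,n\}$. Let $F$ be the event that the simulation ends with an output. Since $\mu/m\le42c_1$, Markov's inequality bounds the probability of the second kind of abort by $1/4$ for small $c_1$. Therefore $\mathbb P(F)\ge1/4$.

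**Comparing the laws.** Coins, identifiers and port locations have the same conditional laws under $\mathbb P$ and $\mathbb P'$. When a skeleton edge is revealed, its other block is uniform among the eligible blocks:

- for a matching edge, these are the other unmatched blocks;
- for a cycle edge, these are the appropriate endpoints of the other revealed cycle segments, counting single blocks as segments.

Every undiscovered block is eligible. If $a$ blocks have been discovered, the eligible ones among them form a set of size $a'\le a$ determined by the transcript. The two laws thus differ only in the probability of choosing a discovered block:

$$p=\frac{a'}{m-a+a'},\qquad p'=\frac{a'}{m-h-a+a'} .$$

Since $a\le m/8$ and $h\le m/2$, we have $p'\le2a/m\le1/4$ and $0\le p'-p\le2p'h/m$. The relative entropy of this step is zero if $a'=0$. Otherwise it is at most

$$\frac{(p'-p)^2}{p'(1-p')}\le\frac{11ah^2}{m^3}.$$

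At the $i$-th revelation, $a\le i$. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{11h^2}{m^3}\,\mathbb EQ^2\le176\mu^2\Big(\frac{2\eta^2}{m}+\frac8{m^3}\Big)+\frac{99\mu}{m}.$$

By the choice of $K$, we have $\mu^2\eta^2/m\le(42c_1)^2\ln(1/\beta)$ and $\mu/m\le42c_1$. For small $c_1$, the relative entropy is therefore at most $\ln(1/\beta)/400$.

On the other hand, data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac14\ln\frac1{\mathbb P'(F)}-\ln2 .$$

Hence $\mathbb P'(F)\ge\beta^{1/100}/16>4\beta$, where we used $\beta\le1/100$.

**The contradiction.** In the decoy, the attachment vertex is independent of the simulation on $\mathcal G_{m-h}$. At most $7K$ of at least $n/2$ vertices are probed. For small $c_1$, the attachment vertex is thus unprobed with conditional probability at least $1/2$.

In that event, the execution on the decoy agrees with the simulation, for both signs in (9). Its output is wrong for at least one sign. So for one of the signs, the error probability is at least $\mathbb P'(F)/4>\beta$. Some fixed decoy then violates Definition 1.

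The protocol therefore contacts more than $K$ clients with probability greater than $1/2$ on the random true network. That network has $\tau\le\bar\tau$ with probability at least $3/4$. Hence, on some fixed instance with $\tau\le\bar\tau$, the protocol contacts more than $K$ clients with probability at least $1/4$. The expected number is at least $K/4$, which proves (4). ∎

### A.7 Proof of Proposition 5.2

Give every client the loss $L\|\mathbf w\|^2/2$, with $\mathbf w_0=0$. For a client $s$, form a decoy by attaching to $s$ one hidden client with $\bar N-N$ data points and loss (9). Its weight is $\alpha=1-N/\bar N\ge4\epsilon^2/\sigma^2$, so the decoy satisfies Assumptions 1–2.

Consider the event that the original execution contacts neither $s$ nor a neighbor of $s$. On this event, the execution on the decoy is identical for both signs, and its output is wrong for at least one of them. The event therefore has probability at most $2\beta$.

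Summing over $s$, the expected number of closed neighborhoods that contain a contacted client is at least $(1-2\beta)n$. Each contacted client belongs to at most $d_{\max}+1$ of them. ∎
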